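# Random coupled canonical polyadic decompositions and decompositions in multilinear rank-(L,L,1) terms: a fourth-root gain from coupling and a matching low-degree lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupling is known to improve the uniqueness of tensor decompositions. We ask how much it helps their computation. We consider $N\le K^2$ tensors of size $K\times K\times K$, each a sum of $R\ge K$ multilinear rank-$(L,L,1)$ terms, with complex Gaussian factors and a common factor matrix in the third mode. Put $R_*=K^{3/2}N^{1/4}L^{-1/2}$. We first give a randomized polynomial-time algorithm that recovers every term with vanishing error, provided that $R$ is below both $R_*$ and the parameter bound $K^2/L$ by a polylogarithmic factor. Next, we show that $R_*$ cannot be improved by a power of $K$ within the class of low-degree polynomial estimators. If $K^{\varepsilon}R_*\le R\le K^{2-\varepsilon}/L$, then no polynomial whose degree is a sufficiently small power of $K$ estimates the fourth-order moment matrix of the common factor asymptotically better than the zero matrix does. A polynomial of constant degree succeeds a factor $K^\varepsilon$ below the two bounds.

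**Key words.** coupled decompositions, canonical polyadic decomposition, block term decomposition, random tensor, low-degree polynomials

**AMS subject classifications.** 15A69, 60B20, 68Q17

## 1. Introduction

The coupled canonical polyadic decomposition (CPD) writes several tensors as sums of rank-1 terms that share one factor matrix. In the coupled block term decomposition (BTD) the terms have multilinear rank $(L,L,1)$. Sørensen and De Lathauwer [17] showed that coupling relaxes the conditions for uniqueness. Sørensen, Domanov, and De Lathauwer [18] argued that it should also help in the computation, and gave algebraic algorithms. For $K\times K\times K$ tensors with $R$ terms, their simultaneous diagonalization methods [18, Algorithms 2 and 5] require $R\le K$, and their method for a known factor [18, Algorithm 3] requires $(R-K)L\le K$. Neither limit grows with the number $N$ of tensors, whereas a generic CPD is unique up to $R=K^2/16$ [4].

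Two lines of work treat a single tensor. For generic factors, algebraic algorithms reach ranks linear in $K$ for this format [11, 13]. For random factors, $R=K^{3/2}/\operatorname{polylog}K$ is reached in polynomial time [14, 12, 6], following the quasi-polynomial algorithm in [7]. Larger powers of $K$ are reached in subexponential time [21]. Wein [20] proved that polynomials of low degree fail beyond $K^{3/2}$, in a symmetric model in which one term is slightly larger than the others. We are not aware of results of either kind that pass $K^{3/2}$ for coupled decompositions.

The goal of this paper is to determine how this threshold moves with $N$. We use the Gaussian factors of the experiments in [18, section 6], without noise, and assume $K\le R$ and $N\le K^2$. The threshold is

$$R_*=K^{3/2}N^{1/4}L^{-1/2}. \tag{1.1}$$

Theorem 4.5 shows that all terms of all tensors can be approximated with vanishing error in polynomial time if $R\le\min(R_*,K^2/L)/\operatorname{polylog}K$. For the coupled CPD, $K$ tensors thus raise the exponent from $3/2$ to $7/4$, and $K^2$ tensors raise it to the exponent $2$ of the uniqueness bound. Theorem 5.1 gives the matching lower bound for polynomial estimators of the fourth-order moment matrix of the common factor.

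Two restrictions should be kept in mind. The algorithm returns approximations, and we do not analyze their refinement to an exact decomposition. The lower bound is unconditional, but it concerns the low-degree model of [15, 20] and not all polynomial-time algorithms.

Several tools come from earlier work. The use of a fourth-order cumulant to find an underdetermined factor matrix goes back to independent component analysis [5]; see [2] for computational limits in that setting. Lifting to order six and rounding by a Gaussian contraction under a spectral constraint are ideas from [14, 9]. Our norm estimates use the method of [8, 1, 3]. The lower bound constructs a dual certificate in the hidden variables, in the spirit of [20, 16]. The difficulty specific to coupling is that the covariance of the common factor can still be estimated above $R_*$. We therefore treat it as a separate variable, and obtain the certificate by inverting a formal power series.

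The remainder of the introduction fixes notation. Section 2 defines the model, and section 3 recalls a norm bound. Section 4 presents the algorithm, section 5 proves the lower bound, and section 6 concludes.

### 1.1. Notation

The symbols $\otimes$, $\odot$, $*$, and $\circ$ stand for the Kronecker, Khatri–Rao, Hadamard, and outer product. A bar denotes complex conjugation. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $K\ge3$. The letter $\kappa$ denotes a positive absolute constant that may change between statements, and constants in $O(\cdot)$ are absolute.

For a random variable $Y$ we write $Y\prec\beta$ if

$$(\mathbb E|Y|^p)^{1/p}\le(p\log K)^{\kappa}\beta\qquad\text{for all }p\ge2 .$$

Such bounds can be added and multiplied. Taking moments of order $p\log K$ shows that they pass to the maximum of at most $K^{10}$ variables. By Markov's inequality, $Y\prec\beta$ implies $|Y|\le(\log K)^{O(1)}\beta$ with probability at least $1-K^{-2}$.

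## 2. Random coupled decompositions

Let $L\le K$. Let the entries of $A^{(r,n)},B^{(r,n)}\in\mathbb C^{K\times L}$ and of $C=[c_1,\dots,c_R]\in\mathbb C^{K\times R}$ be independent circular complex Gaussian variables with mean zero and variance $1/K$. We observe

$$\mathcal X^{(n)}=\sum_{r=1}^R Z^{(r,n)}\circ c_r,\qquad Z^{(r,n)}=L^{-1/2}A^{(r,n)}B^{(r,n)T},\qquad n\in\{1,\dots,N\}. \tag{2.1}$$

Each term has mean squared norm 1. The case $L=1$ is the coupled CPD.

A matrix of rank $L$ has $L(2K-L)\ge LK$ parameters. Hence (2.1) is not generically unique if $RL>K^2$, whatever the value of $N$, even when $C$ is known.

### 2.1. Matrix representations

The second- and fourth-order moment matrices of the common factor are

$$S=CC^H,\qquad P=(C\odot C)(C\odot C)^H=\sum_{r=1}^R(c_rc_r^H)^{\otimes2}.$$

Let $X^{(n)}_k$ be the $k$th frontal slice of $\mathcal X^{(n)}$. Define the Hermitian matrices $\widehat S\in\mathbb C^{K\times K}$ and $T\in\mathbb C^{K^2\times K^2}$ by

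$$\widehat S_{k_1k_2}=\frac1N\sum_n\operatorname{tr}\big(X^{(n)}_{k_1}X^{(n)H}_{k_2}\big),\qquad 
T_{(k_1,k_3),(k_2,k_4)}=\frac1N\sum_n\operatorname{tr}\big(X^{(n)}_{k_1}X^{(n)H}_{k_2}X^{(n)}_{k_3}X^{(n)H}_{k_4}\big).$$

Traces of this form also make up the Gram matrix of the indirect method in [18, section S.1]. There they are used to compute a kernel when $R\le K$. We use them instead to estimate $P$, by the Hermitian matrix

$$\widehat P=\frac{L}{1+K^{-2}}\Big(T-\frac1K(\widehat S\otimes\widehat S)(I+\Pi)\Big), \tag{2.2}$$

where $\Pi(u\otimes v)=v\otimes u$.

## 3. Auxiliary results on Gaussian matrix polynomials

We use the noncommutative Khintchine inequality, which follows from [19, Theorem 4.1.1]. If the $g_i$ are independent standard Gaussian variables and the matrices $M_i$ have at most $d$ rows and columns, then for $p\ge2$,

$$\Big(\mathbb E\Big\|\sum_i g_iM_i\Big\|^p\Big)^{1/p}=O\big(\sqrt{p+\log d}\big)\max\Big(\Big\|\sum_iM_iM_i^H\Big\|,\Big\|\sum_iM_i^HM_i\Big\|\Big)^{1/2}. \tag{3.1}$$

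Consider independent arrays with entries distributed as in section 2, and a matrix

$$Y=\sum g_1g_2\cdots g_q\;e_\rho e_\gamma^T .$$

The sum runs over at most 20 indices, and the index $v$ takes $d_v\le K^2$ values. Each of the $q\le20$ factors is an entry of one array, or its conjugate, addressed by a tuple of these indices. The tuples $\rho$ and $\gamma$ address the rows and columns of $Y$.

A *pairing* $\pi$ is a set of disjoint pairs of factors, each consisting of an unconjugated and a conjugated factor from the same array. Wick's formula [10, Chapter 3] gives $Y=\sum_\pi Y_\pi$. To obtain $Y_\pi$, replace each pair by $1/K$, identify its two addresses, and replace the product of the remaining factors by their Wick product. Averaging over some of the arrays retains exactly those $Y_\pi$ in which all factors from these arrays are paired.

The following terms refer to the indices of $Y_\pi$ after identification.

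- An index is *idle* if it occurs in no remaining factor and in neither $\rho$ nor $\gamma$.
- The *weight* of $v$ is $d_v^2$ if $v$ is idle, and $d_v$ otherwise. The product of all weights is $w(\pi)$.
- Two indices are *adjacent* if they occur in a common remaining factor.
- A *separator* is a set of indices that meets every path from $\rho$ to $\gamma$, including paths with one vertex. The least value of $\prod d_v$ over a separator is $\mu(\pi)$.

The next lemma is a form of the bounds in [8, 1, 3].

**Lemma 3.1.** *We have $\|Y_\pi\|^2\prec K^{-q}\,w(\pi)/\mu(\pi)$.*

*Proof.* Suppose that $m$ factors remain. Take $m$ independent copies of the arrays, and evaluate the $i$th factor in the $i$th copy. Conditional on the sum of the copies divided by $\sqrt m$, this product has expectation $m^{-m/2}$ times the Wick product [10, Chapter 4]. By Jensen's inequality, it suffices to bound the sum with independent copies.

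Apply (3.1) to one copy at a time. Each application appends the address of one factor to either the row or the column tuple. This leaves $2^m$ deterministic matrices. Apart from the scalar $K^{-q/2}$, each of them is a Kronecker product with one factor for every index $v$. That factor has norm $d_v$, $\sqrt{d_v}$, or $1$, according to whether $v$ occurs on no side, one side, or both sides. A path from $\rho$ to $\gamma$ starts on the row side and ends on the column side, so the indices occurring on both sides form a separator. ∎

## 4. An algorithm for the coupled decomposition

In this section we assume that

$$K\le R,\qquad N\le K^2,\qquad \delta:=\frac R{R_*}+\frac{\sqrt{RL}}K\le1. \tag{4.1}$$

In particular, $RL\le K^2$ and $K^{-1/2}\le\sqrt R/K\le\delta$.

### 4.1. Estimation of the fourth-order moment matrix

**Proposition 4.1.** *Under* (4.1), $\|\widehat P-P\|\prec R/R_*$.

*Proof.* Write $p_m=(r_m,l_m)$ for the column $l_m$ of the block $r_m$, and suppress $n$ in the entries of $A$ and $B$. The entries of $NL^2T$ are

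$$\sum\ \big(a_{ip_1}\bar a_{i'p_2}a_{i'p_3}\bar a_{ip_4}\big)\big(b_{jp_1}\bar b_{jp_2}b_{j'p_3}\bar b_{j'p_4}\big)\big(c_{k_1r_1}\bar c_{k_2r_2}c_{k_3r_3}\bar c_{k_4r_4}\big),$$

where the sum is over $n,i,i',j,j',p_1,\dots,p_4$.

*The conditional mean.* Let $\iota$ be the indicator of $p_1=p_2,\ p_3=p_4$, and let $\iota'$ be that of $p_1=p_4,\ p_2=p_3$. After summation over $i,i',j,j'$, the first two brackets have expectations $\iota'+\iota/K$ and $\iota+\iota'/K$. Hence

$$\mathbb E[T\mid C]=\frac{1+K^{-2}}L\,P+\frac1K(S\otimes S)(I+\Pi). \tag{4.2}$$

*The fluctuation.* In every other Wick term some $a$ or $b$ is unpaired, so $n$ has weight $N$. We claim that for these terms

$$\frac{w(\pi)}{N\mu(\pi)}\le\max\big(R^4K^6L^4,\ R^2K^9L^2\big). \tag{4.3}$$

Every pair joins two neighboring positions on the cycle $1,2,3,4$. Call an $a$-pair *aligned* if it joins $\{1,4\}$ or $\{2,3\}$, and a $b$-pair aligned if it joins $\{1,2\}$ or $\{3,4\}$. Let $e\le3$ be the number of aligned pairs. They lie on distinct edges of the cycle.

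The indices $i,i'$ have joint weight $K^2$ if there is no $a$-pair. The weight is $K^3$ or $K^4$ for one or two aligned $a$-pairs, and $K$ or $K^2$ for one or two nonaligned ones. The same holds for $j,j'$. Thus these four indices have joint weight at most $K^{4+e}$. The indices $l_m$ have joint weight at most $L^4$, since an idle one arises from at least two positions.

The identifications among $r_1,\dots,r_4$ partition the positions into classes. There are three cases.

*Case 1: all classes have at most two elements.* By symmetry, we may assume that all pairs lie within $\{1,2\}$ or $\{3,4\}$. Then $i,i'$ have joint weight at most $K^2$. For the indices $r_1,r_2,j,k_1,k_2$ the possibilities are as follows.

| Pairs within $\{1,2\}$ | Bound on the joint weight | Path from $\rho$ to $\gamma$ |
|---|---|---|
| none | $R^2\cdot K\cdot K^2$ | $k_1,r_1,j,r_2,k_2$ |
| some, including the $c$-pair | $R^2\cdot K^2\cdot K$ | $k_1=k_2$ |
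| some, but not the $c$-pair | $R\cdot K^2\cdot K^2$ | $k_1,\ r_1=r_2,\ k_2$ |

The weight is always at most $R^2K^3$, and the same holds for $r_3,r_4,j',k_3,k_4$. The two paths are disjoint, so $\mu\ge K^2$. The left side of (4.3) is therefore at most $K^2L^4(R^2K^3)^2/K^2=R^4K^6L^4$.

*Case 2: one class has three elements.* Each array then has at most one pair, and the $r_m$ have joint weight $R^2$. If there is a $c$-pair, the $k_m$ have joint weight $K^3$. Otherwise they have joint weight $K^4$, and a path through the merged index $r$ gives $\mu\ge K$. For $e\le1$ we obtain the bound $R^2K^3K^5L^4\le R^4K^6L^4$. For $e=2$ the $l_m$ have joint weight $L^2$, and we obtain $R^2K^9L^2$.

*Case 3: there is one class.* The joint weight of $r$ and the $k_m$, divided by $\mu$, is at most $K^4$. Indeed, with no $c$-pair a separator contains $r$, both row indices, or both column indices, so the quotient is at most $RK^4/R$. With one $c$-pair it is at most $RK^3/K$, and with two it is at most $R^2K^2/K^2$. For $e\le2$ we obtain $K^{10}L^4\le R^4K^6L^4$. For $e=3$ all $l_m$ are identified, and we obtain $K^{11}L^2\le R^2K^9L^2$.

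This proves (4.3). By Lemma 3.1 with $q=12$,

$$L\,\|T-\mathbb E[T\mid C]\|\prec\frac{LR^2}{K^3\sqrt N}+\frac R{K^{3/2}\sqrt N}\le\Big(\frac R{R_*}\Big)^2+\frac R{R_*}. \tag{4.4}$$

*The matrix $\widehat S$.* The entries of $NL\widehat S$ are $\sum a_{ip_1}\bar a_{ip_2}b_{jp_1}\bar b_{jp_2}c_{k_1r_1}\bar c_{k_2r_2}$. The terms with both an $a$-pair and a $b$-pair sum to $NLS$. For the empty pairing, $w/(N\mu)\le R^2K^3L^2$. In the remaining terms $r_1=r_2$ is not idle, the indices $i,j$ have joint weight at most $K^3$, and $\mu\ge K$. This gives $w/(N\mu)\le RK^4L^2\le R^2K^3L^2$.

Hence $\|\widehat S-S\|\prec R/(K^{3/2}\sqrt N)$. Lemma 3.1 also gives $\|S\|=\|C\|^2\prec R/K$. Consequently,

$$\frac LK\,\|\widehat S\otimes\widehat S-S\otimes S\|\prec (R/R_*)^2 .$$

Together with (2.2), (4.2), and (4.4), this proves the proposition. ∎

### 4.2. Computation of the common factor matrix

We first pass from fourth-order to sixth-order moments. Put $\Gamma=C^HC$.

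**Lemma 4.2.** *Under* (4.1) *we have $\max_r\big|\|c_r\|^2-1\big|\prec K^{-1/2}$ and*

$$\|\Gamma*\Gamma-I\|\prec\frac{\sqrt R}K,\qquad\Big\|(P\otimes I_K)(I_K\otimes P)-\sum_r\|c_r\|^2(c_rc_r^H)^{\otimes3}\Big\|\prec\frac{\sqrt R}K .$$

*Proof.* The first bound is Lemma 3.1 for a $1\times1$ matrix.

Next, $(\Gamma*\Gamma)_{rs}=\sum_{k,k'}\bar c_{kr}c_{ks}\bar c_{k'r}c_{k's}$. Every nonempty pairing forces $r=s$. The off-diagonal part of $\Gamma*\Gamma$ is therefore that of $Y_\emptyset$, and it has norm at most $2\|Y_\emptyset\|$. A separator contains $r$, $s$, or both $k$ and $k'$. Thus $\mu\ge R$ and $\|Y_\emptyset\|^2\prec R/K^2$. The diagonal is covered by the first bound. In particular, $\|C\odot C\|^2=\|\Gamma*\Gamma\|\prec1$.

Finally,

$$(P\otimes I)(I\otimes P)=\big((C\odot C)\otimes I\big)\,Q\,\big(I\otimes(C\odot C)\big)^H,\qquad Q_{(r,k),(k',s)}=\sum_m\bar c_{k'r}\bar c_{mr}c_{ms}c_{ks}.$$

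The blocks of $Q$ with $r=s$ produce the sum in the statement. As before, the other blocks come from $Y_\emptyset$ alone. A separator meets each of $\{r,k'\}$, $\{k,s\}$, and $\{r,m,s\}$. Hence $\mu\ge\min(RK,K^3)=RK$, and $\|Y_\emptyset\|^2\prec K^{-4}R^2K^3/(RK)=R/K^2$. ∎

The next step is a variant of the rounding in [14]. Write a $K^3\times K^3$ matrix as $H=\sum_{i,j=1}^Ke_ie_j^T\otimes H_{ij}$, and put $H[G]=\sum_{i,j}\bar G_{ij}H_{ij}$. For a vector $u$ we then have $H[uu^H]=(u^H\otimes I)H(u\otimes I)$.

For a $K^2\times K^2$ matrix $Y$, reshape a dominant left singular vector into a $K\times K$ matrix. Let $\operatorname{dom}(Y)$ be a unit dominant left singular vector of that matrix.

Given $\widehat M\in\mathbb C^{K^3\times K^3}$, the *rounding procedure* is as follows.

1. Minimize $\|H-\widehat M\|$, to within $1/K$, over Hermitian $H$ with $\|[H_{11}\ H_{12}\ \cdots\ H_{KK}]\|\le2$.
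2. Repeat the following $K^{\kappa_1+1}$ times, where $\kappa_1$ is an absolute integer constant. Draw a standard complex Gaussian $K\times K$ matrix $G$ and put $u=\operatorname{dom}(H[G])$. If $\|H[uu^H]\|\ge3/4$, store $\operatorname{dom}(H[uu^H])$.
3. Return a maximal set of stored vectors whose pairwise inner products have modulus at most $1/2$.

**Lemma 4.3.** *Let $u_1,\dots,u_R\in\mathbb C^K$ be unit vectors. Put $w_r=u_r\otimes u_r$, $W=[w_1,\dots,w_R]$, and $M=\sum_r(u_ru_r^H)^{\otimes3}$. Suppose that*

$$\|W^HW-I\|\le\eta,\qquad\|\widehat M-M\|\le\eta, \tag{4.5}$$

*where $1/K\le\eta\le\eta_0$ and $\eta_0$ is a small absolute constant. Then, with probability at least $1-K^2e^{-K/2}$, the procedure returns exactly $R$ vectors. Up to order and unimodular scalars, they satisfy $\|\hat u_r-u_r\|=O(\eta)$.*

*Proof.* We have

$$\sum_{i,j}M_{ij}M_{ij}^H=\sum_{r,s}|u_r^Hu_s|^2(w_r^Hw_s)\,w_rw_s^H .$$

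The Hadamard product with a positive semidefinite matrix with unit diagonal does not increase the spectral norm. The sum therefore has norm at most $\|W\|^4\le4$. Thus $M$ is feasible in step 1, and $\|H-M\|\le3\eta$.

The matrix $W_0=W(W^HW)^{-1/2}$ has orthonormal columns, and $\|W-W_0\|\le\eta$. Hence, for every unit vector $u$,

$$\big\|H[uu^H]-W_0\operatorname{Diag}\big(|u^Hu_1|^2,\dots,|u^Hu_R|^2\big)W_0^H\big\|\le6\eta. \tag{4.6}$$

We use Wedin's theorem in the following form. If the two largest singular values of a matrix differ by at least $1/3$, a perturbation of norm $\epsilon$ moves its dominant singular vector by $O(\epsilon)$, up to a unimodular scalar.

*Every stored vector is accurate.* If $u$ passes the test, then $|u^Hu_r|^2\ge3/4-6\eta$ for some $r$. For $s\ne r$,

$$|u^Hu_r|^2+|u^Hu_s|^2\le1+|u_r^Hu_s|\le1+\sqrt\eta .$$

The diagonal matrix in (4.6) thus has the required gap. The dominant singular vector of $H[uu^H]$ is within $O(\eta)$ of $w_r$, and the stored vector is within $O(\eta)$ of $u_r$, up to unimodular scalars.

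*Every column is found.* Fix $r$ and write $G=t\,u_ru_r^H+G'$, where $t$ is standard complex Gaussian and independent of $G'$. By Jensen's inequality and (3.1),

$$\mathbb E\|H[G']\|\le\mathbb E\|H[G]\|\le\kappa\sqrt{\log K}.$$

Here both sums in (3.1) are controlled by the constraint, because $H_{ij}^H=H_{ji}$. Let $\kappa'$ be a large constant. For a suitable $\kappa_1$, the events $\|H[G']\|\le2\kappa\sqrt{\log K}$ and $|t|\ge2\kappa\kappa'\sqrt{\log K}$ occur together with probability at least $K^{-\kappa_1}/2$.

In that case $\|H[G]/\bar t-w_rw_r^H\|\le1/\kappa'+O(\eta)$. Hence $|u^Hu_r|^2\ge0.9$, and $u$ passes the test by (4.6). All repetitions miss $r$ with probability at most $e^{-K/2}$, and $R\le K^2$ by (4.5). Step 3 keeps exactly one vector for each $r$. ∎

### 4.3. Computation of the remaining factors

For $z\in\mathbb C^K$ put $X^{(n)}(z)=\sum_k\bar z_kX^{(n)}_k$.

**Lemma 4.4.** *Under* (4.1), *for every $r$ and $n$,*

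$$\|Z^{(r,n)}\|_F\prec1,\qquad\big\|X^{(n)}(c_r)-\|c_r\|^2Z^{(r,n)}\big\|\prec\frac{\sqrt R}K,\qquad\max_{\|z\|=1}\|X^{(n)}(z)\|\prec\frac1{\sqrt L}.$$

*Proof.* We suppress $n$. First, $\|Z^{(r)}\|_F\le\|A^{(r)}\|\,\|B^{(r)}\|\prec1$.

The second matrix has entries $L^{-1/2}\sum_{s\ne r}\sum_{k,l}\bar c_{kr}c_{ks}a_{i(s,l)}b_{j(s,l)}$. Regard $c_r$ as a separate array, so that no pairs exist. Then $w\le K^3RL$, and the path $i,s,j$ gives $\mu\ge K-1$. Lemma 3.1 yields the bound.

For the third bound, let $F$ have the entries $F_{(i,k),(s,l)}=a_{i(s,l)}c_{ks}$. A separator contains $\{i,k\}$, $\{i,s\}$, or $\{s,l\}$. Thus $\mu\ge RL$ and $\|F\|\prec1$. Condition on $A$ and $C$. For fixed unit vectors $x,y,z$, the variable $x^HX(z)\bar y$ is Gaussian with variance at most $\|F\|^2/(LK)$.

The maximum of its modulus is at most twice the maximum over three $1/6$-nets, which can be chosen with at most $13^{6K}$ triples in total. The latter maximum has conditional $L^p$ norm $O\big(\|F\|\sqrt{(K+p)/(LK)}\big)$. ∎

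Algorithm 1 collects the steps.

---

**Algorithm 1.** Approximate coupled decomposition in multilinear rank-$(L,L,1)$ terms.

**Input:** The tensors $\mathcal X^{(1)},\dots,\mathcal X^{(N)}$ and the integer $L$.

*Step 1: Estimate $C$.*
- Build $\widehat P$ by (2.2), and put $\widehat M=(\widehat P\otimes I_K)(I_K\otimes\widehat P)$.
- Apply the rounding procedure to obtain $\hat u_1,\dots,\hat u_R$.

*Step 2: Estimate the other factors.*
- For all $r$ and $n$, let $\widehat Z^{(r,n)}$ be a best rank-$L$ approximation of $X^{(n)}(\hat u_r)$.

**Output:** The terms $\widehat Z^{(r,n)}\circ\hat u_r$.

---

The algorithm uses $K^{O(1)}$ matrix products and singular value decompositions. It also solves one semidefinite program of size $K^{O(1)}$, in which $H$ ranges over a bounded set with an explicit interior point. Inverse polynomial accuracy suffices throughout. The running time is therefore $K^{O(1)}$, with an exponent that is absolute but large.

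**Theorem 4.5.** *There is an absolute constant $\kappa$ with the following property. Let $K$ be sufficiently large, and assume* (4.1) *with $\delta\le(\log K)^{-\kappa}$. Then, with probability at least $1-1/K$, Algorithm 1 returns $R$ terms for each tensor and, after one common permutation of the terms,*

$$\max_{r,n}\big\|\widehat Z^{(r,n)}\circ\hat u_r-Z^{(r,n)}\circ c_r\big\|_F\le\delta(\log K)^{\kappa}.$$

*Proof.* With probability at least $1-1/(2K)$, all bounds in Proposition 4.1 and Lemmas 4.2 and 4.4 hold, for all $r$ and $n$, with a factor $\ell=(\log K)^{O(1)}$. Choose $\kappa$ so large that $\ell^2=o((\log K)^\kappa)$.

Put $u_r=c_r/\|c_r\|$. The matrix $W^HW$ is a diagonal rescaling of $\Gamma*\Gamma$, and $\|M\|\le\|W\|^2$ by the Hadamard product bound used above. Proposition 4.1 and Lemma 4.2 therefore give (4.5) with $\eta=O(\delta\ell)$. By Lemma 4.3 we may assume that $\|\hat u_r-u_r\|=O(\delta\ell)$, since the output terms do not depend on the phase of $\hat u_r$.

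Write $X^{(n)}(\hat u_r)=X^{(n)}(u_r)+X^{(n)}(\hat u_r-u_r)$. By Lemma 4.4,

$$\big\|X^{(n)}(\hat u_r)-\|c_r\|Z^{(r,n)}\big\|=O(\delta\ell^2/\sqrt L).$$

Truncation to rank $L$ at most doubles this error, and the resulting difference has rank at most $2L$. Its Frobenius norm is thus $O(\delta\ell^2)$. Replacing $u_r$ by $\hat u_r$ in the third mode adds a further $O(\delta\ell^2)$. ∎

### 4.4. A polynomial estimator

The lower bound in section 5 concerns polynomial estimators of $P$. We show here that such estimators succeed below $R_*$. Note that $\widehat P^m$ has degree at most $4m$ in the entries of the tensors and their conjugates.

**Proposition 4.6.** *Under* (4.1), *for every fixed $m\ge1$ there is a constant $\kappa_m$ such that*

$$\mathbb E\|\widehat P^m-P\|_F^2\le(\log K)^{\kappa_m}\big(R\delta^2+K^2\delta^{2m}\big).$$

*Proof.* Let the constant in $\prec$ depend on $m$, and put $E=\widehat P-P$. The nonzero eigenvalues of $P$ are eigenvalues of $\Gamma*\Gamma$. Hence $\|P\|\prec1$ and $\|P^m-P\|\prec\delta$. Since $\|E\|\prec\delta$, the matrix

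$$\widehat P^m-E^m-P=\sum_{j=0}^{m-1}\widehat P^{j}PE^{m-1-j}-P$$

has spectral norm $\prec\delta$. Its rank is at most $(m+1)R$. Finally, $\|E^m\|_F\prec K\delta^m$. ∎

## 5. A lower bound for polynomial estimators

The columns of $C$, known up to order and scale, determine the matrix $WW^H$ of section 4. By Lemma 4.2, this matrix approximates $P$ with vanishing relative error, with high probability. Estimating $P$ is therefore no harder than computing the decomposition. The following theorem shows that low-degree polynomials fail even at this task. It does not require (4.1).

**Theorem 5.1.** *There is an absolute constant $\kappa$ with the following property. In model* (2.1), *let $D\ge2$ and $R\ge D^{\kappa}R_*$. Let $f$ be a $K^2\times K^2$ matrix whose entries are polynomials of degree at most $D$ in the entries of $\mathcal X^{(1)},\dots,\mathcal X^{(N)}$ and their conjugates. Then*

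$$\mathbb E\|f-P\|_F^2\ge\Big(1-\frac{5R}{K^2}\Big)\,\mathbb E\|P\|_F^2 .$$

We will construct a small random matrix $\Lambda$ such that $R\Lambda$ and $P$ have the same inner product with every polynomial of degree at most $D$.

### 5.1. Auxiliary results on power series

A homogeneous polynomial map of degree $k$ can be written uniquely as $F_k(y)=\widetilde F_k\,y^{\otimes k}$, where the rows of $\widetilde F_k$ are symmetric tensors. Put $\|F_k\|=\|\widetilde F_k\|$ and $\|F_k\|_F=\|\widetilde F_k\|_F$. Symmetrization is an orthogonal projection, so any other representing matrix gives upper bounds for these norms. For scalar polynomials the two norms agree.

We call a formal series $F=\sum_kF_k$ *tame* if $\|F_0\|\le\kappa$ and $\|F_k\|\le(k+1)^{\kappa k}$ for all $k\ge1$. The constant $\kappa$ must not depend on $K,L,N,R$. We call $F$ *Frobenius tame* if the same bounds hold for $\|\cdot\|_F$.

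**Lemma 5.2.**

(i) *Sums and Kronecker products of tame series are tame. The product of a Frobenius tame series and a scalar tame series is Frobenius tame.*

(ii) *If $G$ is tame and $G_0=0$, then substitution of $G$ preserves tameness and Frobenius tameness. In particular, if $\varphi$ is scalar and tame with $\varphi_0=1$, then $\log\varphi$ and $1/\varphi$ are tame.*

(iii) *If $\sigma(y)=y+\sum_{j\ge2}\sigma_j(y)$ is tame, then so is its compositional inverse.*

*Proof.* Both norms are multiplicative on Kronecker products, which gives (i).

The part of degree $k\ge1$ of $F(G(y))$ is a sum of at most $2^k$ terms $\widetilde F_m(G_{k_1}\otimes\cdots\otimes G_{k_m})$, with $k_i\ge1$ and $\sum k_i=k$. In either norm, such a term is bounded by the corresponding norm of $F_m$ times $\prod_i\|G_{k_i}\|$. This gives (ii).

The inverse $\upsilon$ satisfies $\upsilon(y)=y-\sum_{j\ge2}\sigma_j(\upsilon(y))$. Iteration expresses $\upsilon_k$ as a sum over plane rooted trees with $k$ leaves, in which every inner vertex has at least two children. A vertex with $j$ children contributes a factor $\|\sigma_j\|\le(k+1)^{\kappa j}$ to the norm bound. Such a tree has fewer than $2k$ edges, and there are at most $16^k$ such trees. Hence $\|\upsilon_k\|\le16^k(k+1)^{2\kappa k}$. ∎

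### 5.2. The generating function of one coupled term

Multiply all Gaussian entries by $\sqrt K$, so that they have variance 1. This rescales the data and does not affect degrees. The data are now $\sum_rz_r$, where the $z_r$ are independent copies of the $NK^2\times K$ matrix

$$z_{(n,i,j),k}=L^{-1/2}\sum_{l=1}^La^{(n)}_{il}b^{(n)}_{jl}c_k .$$

The target is $P=\sum_rh(c_r)$, with $h(c)=K^{-2}(cc^H)^{\otimes2}$.

Let $t$ and $t'$ be $NK^2\times K$ matrices of independent formal variables, and put

$$e(z)=\exp\sum_\alpha(t_\alpha z_\alpha+t'_\alpha\bar z_\alpha).$$

Expectations are taken coefficientwise. Let $t_n(c)$ be the $K\times K$ matrix with entries $\sum_kt_{(n,i,j),k}c_k$, and use the same notation for other matrices of this size. Integrating first over $a$ and then over $b$ gives

$$\mathbb E[e(z)\mid c]=\prod_{n=1}^N\det\Big(I-\frac1L\,t'_n(\bar c)^Tt_n(c)\Big)^{-L}.$$

We expand the logarithm of the determinant and give its first term a variable of its own. Introduce independent variables $y=(x,x',\Theta)$, with $x,x'$ of size $NK^2\times K$ and $\Theta$ of size $K\times K$. Define

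$$\Xi(y;c)=K^{-1/2}c^T\Theta\bar c+\sum_{j\ge2}\frac{L^{1-j}}{jR_*^{\,j}}\sum_{n=1}^N\operatorname{tr}\Big(\big(x'_n(\bar c)^Tx_n(c)\big)^j\Big).$$

Then $\mathbb E[e(z)\mid c]=\exp\Xi(y;c)$ under the substitution

$$x=R_*^{1/2}t,\qquad x'=R_*^{1/2}t',\qquad\Theta=K^{1/2}t^Tt'. \tag{5.1}$$

Put $\varphi(y)=\mathbb E\exp\Xi(y;c)$ and $\varphi^h(y)=\mathbb E[h(c)\exp\Xi(y;c)]$. In these series every entry of $x$, $x'$, and $\Theta$ has degree 1, and matrix values are regarded as vectors.

**Lemma 5.3.** *The series $\varphi$ is tame, the series $K\varphi^h$ is Frobenius tame, and $K\|\varphi^h_0\|_F\le2$.*

*Proof.* Let $v_d(c)$, for $d\in\{1,4,6,\dots\}$, be the unsymmetrized coefficient tensor of the part of degree $d$ of $\Xi$, as displayed above. Let $c'$ be an independent copy of $c$, and put $\chi=|c^Hc'|^2/K$. Then $\langle v_1(c),v_1(c')\rangle=\chi$.

The $j$th trace involves $2j$ summation indices, each taking $K$ values. By (1.1),

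$$\langle v_{2j}(c),v_{2j}(c')\rangle=\frac{L^{2-2j}}{j^2R_*^{2j}}\,NK^{2j}|c^Hc'|^{2j}=\frac{N^{1-j/2}L^{2-j}}{j^2}\,\chi^j. \tag{5.2}$$

The coefficient is at most 1 because $j\ge2$. This is the step that determines $R_*$. We also have

$$\langle h(c),h(c')\rangle=\chi^2/K^2,\qquad\mathbb E\chi^p=p!\prod_{i<p}(1+i/K)\le(p!)^2 .$$

The part of degree $k$ of $\varphi^h$ is represented by a sum of at most $2^k$ tensors

$$\frac1{m!}\,\mathbb E\big[h(c)\otimes v_{d_1}(c)\otimes\cdots\otimes v_{d_m}(c)\big],\qquad d_1+\dots+d_m=k .$$

Write the squared norm of such a tensor as an expectation over $c$ and $c'$. It is at most $K^{-2}\mathbb E\chi^{p+2}$ for some $p\le k$. Hence $K\|\varphi^h_k\|_F\le2^k(k+2)!$. In the same way, $\|\varphi_k\|\le2^kk!$. ∎

### 5.3. A change of variables

To one coupled term we attach the random vector

$$\lambda=\Big(R_*^{1/2}\,\bar z,\ \ R_*^{1/2}\,z,\ \ K^{1/2}(\bar cc^T-I)\Big).$$

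Its entries have mean zero and are mutually orthogonal. Their variances are at most $R_*$, since $L\le K$ implies $K\le R_*$.

**Lemma 5.4.** *There is a tame series $\sigma(y)=y+\sum_{j\ge2}\sigma_j(y)$ such that $\mathbb E[\lambda e(z)]=\varphi(y)\sigma(y)$ under the substitution* (5.1).

*Proof.* The series $\psi=\log\varphi$ is tame. Define $\sigma=(\sigma^x,\sigma^{x'},\sigma^\Theta)$ by

$$\begin{aligned}
\sigma^\Theta&=K(\nabla_\Theta\psi)^T-K^{1/2}I,\\
\sigma^x&=x+K^{-1/2}x(\sigma^\Theta)^T+R_*\nabla_{x'}\psi,\\
\sigma^{x'}&=x'+K^{-1/2}x'\sigma^\Theta+R_*\nabla_x\psi .
\end{aligned}$$

Differentiation in $\Theta$ gives

$$\varphi\,\sigma^\Theta=K^{1/2}\,\mathbb E\big[(\bar cc^T-I)\exp\Xi\big]. \tag{5.3}$$

This is the asserted identity for the third component. For the other two, apply the chain rule through (5.1) to $\mathbb E[\bar z\,e(z)]=\nabla_{t'}\mathbb Ee(z)$ and $\mathbb E[z\,e(z)]=\nabla_t\mathbb Ee(z)$.

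At $x=x'=0$ we have $\varphi=\det(I-K^{-1/2}\Theta)^{-1}$. All terms of $\psi$ that involve $x$ or $x'$ have degree at least 4. Thus

$$\psi=K^{-1/2}\operatorname{tr}\Theta+\frac1{2K}\operatorname{tr}\Theta^2+(\text{terms of degree at least }3),$$

and $\sigma(y)=y$ up to terms of degree at least 2.

It remains to prove tameness, for which we use symmetry. Apply unitary transformations to the modes $i$ and $j$ of $x$, separately for each $n$, together with their conjugates to $x'$. Also permute the values of $n$, and apply $(x,x',\Theta)\mapsto(xU,x'\bar U,U^T\Theta\bar U)$ with $U$ unitary. These unitary maps leave $\psi$ invariant. The group they generate acts irreducibly on the space of $x$, on that of $x'$, and on the traceless matrices $\Theta$. These spaces have dimensions $NK^3$, $NK^3$, and $K^2-1$.

Let $G$ be the matrix representing the component of $\nabla\psi_{k+1}$ in one of these spaces, of dimension $d$. It intertwines unitary representations, so $GG^H$ is a multiple of the identity by Schur's lemma. Hence

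$$\|G\|=\|G\|_F/\sqrt d\le(k+1)\|\psi_{k+1}\|/\sqrt d .$$

Since $R_*^2\le NK^3$, the series $R_*\nabla_x\psi$ and $R_*\nabla_{x'}\psi$ are tame. So is the traceless part of $\sigma^\Theta$.

By (5.3), the remaining coordinate of $\sigma^\Theta$ is

$$K^{-1/2}\operatorname{tr}\sigma^\Theta=\mathbb E\big[(\|c\|^2-K)\exp\Xi\big]/\varphi .$$

The coefficient of a monomial of degree $k$ in $\exp\Xi$ is a form $g$ of bidegree $(p,p)$ in $(c,\bar c)$, with $p\le k$. For such a form, $\mathbb E[(\|c\|^2-K)g]=p\,\mathbb Eg$. Distinct monomials have orthogonal coefficient tensors. The part of degree $k$ of the numerator therefore has norm at most $k\|\varphi_k\|$, and $\sigma^\Theta$ is tame.

Finally, the linear map $x\otimes\Theta\mapsto K^{-1/2}x\Theta$ has orthonormal rows. By Lemma 5.2(i), $\sigma^x$ and $\sigma^{x'}$ are tame. ∎

### 5.4. Proof of Theorem 5.1

Define $F$ by $F(\sigma(y))=\varphi^h(y)/\varphi(y)$. By Lemmas 5.2–5.4, there is an absolute constant $\kappa_0$ such that

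$$K\|F_0\|_F\le2,\qquad K\|F_k\|_F\le(k+1)^{\kappa_0k}\quad(k\ge1).$$

Let $\lambda_r$ be the vector $\lambda$ of the $r$th term. We take $\kappa\ge1$, so that $R\ge D$. Define the random matrix

$$\Lambda=\sum_{k=0}^D\binom Rk^{-1}\sum_{r_1<\dots<r_k}\widetilde F_k(\lambda_{r_1}\otimes\cdots\otimes\lambda_{r_k}).$$

By independence and Lemma 5.4, under (5.1),

$$\mathbb E\Big[\Lambda\,e\Big(\sum_rz_r\Big)\Big]=\varphi^R\sum_{k=0}^DF_k(\sigma),\qquad\mathbb E\Big[P\,e\Big(\sum_rz_r\Big)\Big]=R\,\varphi^{R-1}\varphi^h=R\,\varphi^RF(\sigma).$$

For $k>D$, the series $F_k(\sigma)$ contains only monomials of degree greater than $D$ in $(t,t')$. Comparing coefficients shows that every entry of $P-R\Lambda$ is orthogonal to all polynomials of degree at most $D$ in the data and their conjugates.

The summands of $\Lambda$ for different sets $\{r_1,\dots,r_k\}$ are orthogonal, because the $\lambda_r$ are independent and centered. Moreover,

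$$\mathbb E\|\widetilde F_k(\lambda_1\otimes\cdots\otimes\lambda_k)\|_F^2\le R_*^k\|F_k\|_F^2 .$$

Using $\binom Rk\ge(R/k)^k$, we obtain

$$\mathbb E\|\Lambda\|_F^2\le\frac1{K^2}\Big(4+\sum_{k=1}^D\Big(\frac{(D+1)^{2\kappa_0+1}R_*}R\Big)^k\Big)\le\frac5{K^2},$$

provided that $\kappa$ is large enough. Consequently,

$$\mathbb E\|f-P\|_F^2=\mathbb E\|f-R\Lambda\|_F^2+\mathbb E\|P\|_F^2-R^2\,\mathbb E\|\Lambda\|_F^2\ge\mathbb E\|P\|_F^2-\frac{5R^2}{K^2}.$$

In the original scaling, $\mathbb E\|P\|_F^2=\sum_{r,s}\mathbb E|c_r^Hc_s|^4\ge R$. The theorem follows. ∎

Combining the two directions locates the threshold.

**Corollary 5.5.** *Fix $\varepsilon>0$. In model* (2.1), *let $K\to\infty$ with $K\le R$, $RL\le K^{2-\varepsilon}$, and $N\le K^2$.*

(i) *If $R\le K^{-\varepsilon}R_*$, then Algorithm 1 recovers all terms with error $o(1)$, with probability tending to 1. Moreover, a polynomial $f$ of degree at most $4\lceil2/\varepsilon\rceil$ satisfies $\mathbb E\|f-P\|_F^2=o(\mathbb E\|P\|_F^2)$.*

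(ii) *If $R\ge K^{\varepsilon}R_*$, then every polynomial $f$ of degree at most $K^{\varepsilon/\kappa}$ satisfies $\mathbb E\|f-P\|_F^2\ge(1-o(1))\,\mathbb E\|P\|_F^2$. Here $\kappa$ is the constant of Theorem 5.1.*

*Proof.* In (i), $\delta\le2K^{-\varepsilon/2}$. Apply Theorem 4.5, and Proposition 4.6 with $m=\lceil2/\varepsilon\rceil$. Part (ii) is Theorem 5.1. ∎

## 6. Conclusion

For random factors, coupling has a computational benefit that can be quantified. With $N\le K^2$ tensors of size $K\times K\times K$, the terms of an overcomplete decomposition can be approximated in polynomial time up to $\min(K^{3/2}N^{1/4}L^{-1/2},K^2/L)$ terms, apart from logarithmic factors. About $(K/L)^2$ tensors thus suffice to approach the parameter bound.

For low-degree polynomial estimators, the exponent $1/4$ is optimal. In particular, for the coupled CPD of $N=K^\nu$ tensors with $\nu<2$, there is a polynomially wide range of ranks in which the decomposition is unique and these estimators fail. It remains open whether the output of Algorithm 1 can be refined to the exact decomposition throughout its range, and whether a similar gain is possible for generic rather than random factors.

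## References

[1] K. Ahn, D. Medarametla, and A. Potechin, *Graph matrices: Norm bounds and applications*, arXiv:1604.03423.

[2] A. Auddy and M. Yuan, *Large dimensional independent component analysis: Statistical optimality and computational tractability*, arXiv:2303.18156.

[3] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel, *Matrix chaos inequalities and chaos of combinatorial type*, arXiv:2412.18468.

[4] L. Chiantini and G. Ottaviani, *On generic identifiability of 3-tensors of small rank*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 1018–1037.

[5] L. De Lathauwer, J. Castaing, and J.-F. Cardoso, *Fourth-order cumulant-based blind identification of underdetermined mixtures*, IEEE Trans. Signal Process., 55 (2007), pp. 2965–2973.

[6] J. Ding, T. d'Orsi, C.-H. Liu, S. Tiegel, and D. Steurer, *Fast algorithm for overcomplete order-3 tensor decomposition*, arXiv:2202.06442.

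[7] R. Ge and T. Ma, *Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms*, arXiv:1504.05287.

[8] U. Haagerup and G. Pisier, *Bounded linear operators between C\*-algebras*, Duke Math. J., 71 (1993), pp. 889–925.

[9] S. B. Hopkins, T. Schramm, and J. Shi, *A robust spectral algorithm for overcomplete tensor decomposition*, in Proceedings of COLT 2019; arXiv:2203.02790.

[10] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge, UK, 1997.

[11] N. Johnston, B. Lovitz, and A. Vijayaraghavan, *Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond*, in Proceedings of FOCS 2023; arXiv:2212.03851.

[12] B. Kivva and A. Potechin, *Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS*, arXiv:2011.09416.

[13] P. K. Kothari, A. Moitra, and A. S. Wein, *Overcomplete tensor decomposition via Koszul–Young flattenings*, arXiv:2411.14344.

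[14] T. Ma, J. Shi, and D. Steurer, *Polynomial-time tensor decompositions with sum-of-squares*, in Proceedings of FOCS 2016; arXiv:1610.01980.

[15] T. Schramm and A. S. Wein, *Computational barriers to estimation from low-degree polynomials*, Ann. Statist., 50 (2022), pp. 1833–1858.

[16] Y. Sohn and A. S. Wein, *Sharp phase transitions in estimation with low-degree polynomials*, in Proceedings of STOC 2025.

[17] M. Sørensen and L. De Lathauwer, *Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms—Part I: Uniqueness*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 496–522.

[18] M. Sørensen, I. Domanov, and L. De Lathauwer, *Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms—Part II: Algorithms*, SIAM J. Matrix Anal. Appl., 36 (2015), pp. 1015–1045.

[19] J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn., 8 (2015), pp. 1–230.

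[20] A. S. Wein, *Average-case complexity of tensor decomposition for low-degree polynomials*, in Proceedings of STOC 2023; arXiv:2211.05274.

[21] *Tensor decomposition beyond the spectral threshold*, preprint, arXiv:2612.07768, 2026.
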